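# Simplifying the Regret Analysis of Bandit Algorithms in Online Pricing Settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who learns a price by trial and error can share observations between prices, because demand falls as the price rises. The UCB1-M algorithm of Trovò, Paladino, Restelli and Gatti does so, and their main theorem shows that it keeps the logarithmic regret of UCB1. Their proof, like the shorter textbook proofs for UCB1, controls two risks: underestimating the best arm and overestimating a suboptimal one. In this paper, we give a proof in which the second risk never appears. We bound the revenue actually lost on an arm by a deterministic inequality, and then take expectations. No tail bound for the mean of a suboptimal arm is needed, and neither is a threshold on its number of pulls. The argument gives the theorem with its original constants for every horizon. It also lowers the coefficient of the logarithm from 8 to 2, which is the best possible for this algorithm. After one substitution, it gives the bounds for the low-conversion variants UCB-L and UCB-LM.

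## 1. Introduction

We consider a seller who offers a good to a stream of buyers, chooses each price from a finite list, and sees only whether the offer is accepted. This is a Multi-Armed Bandit (MAB) problem in which the *arms* are the prices. Its *conversion rates*, i.e., the acceptance probabilities, are weakly decreasing in the price.

Trovò et al. [1] use this monotonicity in an Upper Confidence Bound (UCB) policy called UCB1-M. For each price, the policy pools the observations made at that price with those made at lower ones, and keeps the smallest of the resulting bounds. The main guarantee [1, Theorem 1] says that the regret bound of UCB1 [2] survives the pooling, up to a term that does not depend on the horizon.

Our proof of this theorem starts from the following observation. Suppose an arm is chosen while the confidence bound of the best arm is valid. Then the index of the chosen arm is at least the optimal expected revenue. Multiplied by the number $T$ of earlier pulls of the arm, this inequality says that the revenue lost on it so far is at most of order $\sqrt{T\log N}$, where $N$ is the horizon. In expectation, however, the lost revenue is the gap of the arm times its number of pulls. Comparing the linear term with the square root gives the theorem.

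### 1.1. Related Works

The only proof for UCB1-M that we know of is that of [1], which adapts Auer et al. [2]. It fixes a threshold on the number of pulls of a suboptimal arm and covers every later pull by three events. The threshold excludes one of them. The other two are bounded by a lower-tail and an upper-tail inequality, and the bounds are summed over the round and two sample sizes.

Shorter proofs are available for indices without pooling. Bubeck and Cesa-Bianchi [3, Section 2.2] keep the three events but take the union bounds separately. Lattimore and Szepesvári [4, Chapter 7] test the suboptimal arm at a single, suitably chosen sample size. Slivkins [5, Section 1.3] and Krishnamurthy [6] work on an event on which all two-sided confidence intervals hold, and obtain the order of the regret for horizon-dependent radii. Each of these proofs needs an upper-tail bound for the suboptimal arms. So do the finer analyses that reach sharp leading constants, such as [4, Chapter 8] and that of Ren and Zhang [7].

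The ingredients of our proof have precedents. The closest is *regret balancing*, by Abbasi-Yadkori et al. [8], who use optimism to bound the realized regret of a base algorithm at its last play. They study a different selection rule and obtain high-probability bounds of order at least $\sqrt N$. The last pull of an arm is also used in [5]. Our expectation step is a finite-horizon form of Wald's identity [9]. Combining that identity with a linear upper bound on a square root is a device from sequential analysis; in [7] it bounds a Brownian crossing time, while suboptimal pulls are counted through Gaussian tails. Finally, our one tail estimate is the standard exponential supermartingale argument [10, 11]. We have not found these ingredients combined into a proof of a logarithmic UCB bound.

### 1.2. Original Contributions

We prove [1, Theorem 1] for the same algorithm, under the same assumptions and with the same constants. Beyond elementary probability, the proof uses only Hoeffding's lemma, once. It has two parts.

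The first part shows that the best arm is rarely underestimated. All the proofs above contain such a step. Ours also accounts for the fact that the size and composition of a pooled sample depend on past outcomes, a point that the appeal to Hoeffding's inequality in [1] leaves untreated.

The second part contains the simplification. One pathwise inequality replaces the threshold, the decomposition into events, the upper-tail bound and its summation.

As by-products, we obtain the optimal leading constant for UCB1-M and proofs of [1, Theorems 4 and 5]. The variance-based and sliding-window algorithms of [1, Theorems 2 and 7] are not treated here.

### 1.3. Paper Organization

Section 2 fixes the model and the notation. Section 3 recalls the algorithms and states the results. Section 4 compares the proofs and mentions open directions. Appendix A contains all the proofs, and Appendix A.1 alone is the complete proof of the main theorem.

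## 2. Problem Formulation

### 2.1. Stationary Pricing Model

There are $K$ prices $0<a_1<\dots<a_K$, with unknown conversion rates $\mu_1,\dots,\mu_K\in[0,1]$. At round $t\in\{1,\dots,N\}$, the seller chooses an arm $i_t$, observes an outcome $Y_t\in\{0,1\}$ and earns $a_{i_t}Y_t$.

Let $\mathcal F_t$ be the history up to round $t$, with any randomness used to break ties included in $\mathcal F_0$. The arm $i_t$ is $\mathcal F_{t-1}$-measurable and, since each buyer is independent of the past,

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mu_{i_t}. \tag{1}$$

The numbers of pulls and of sales of arm $i$ up to round $t$ are

$$T_i(t):=\sum_{s=1}^t\mathbb 1\{i_s=i\},\qquad S_i(t):=\sum_{s=1}^t\mathbb 1\{i_s=i\}\,Y_s .$$

For $j\le i$, their pooled versions are $T_{ji}(t):=\sum_{k=j}^iT_k(t)$ and $S_{ji}(t):=\sum_{k=j}^iS_k(t)$.

Fix an arm $i^*$ maximizing $a_i\mu_i$. We write $r:=a_{i^*}\mu_{i^*}$ for the optimal expected revenue and $\Delta_i:=r-a_i\mu_i\in[0,r]$ for the gaps. The pseudo-regret is

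$$\overline R_N:=\sum_{i=1}^K\Delta_i\,\mathbb E[T_i(N)].$$

### 2.2. Properties of the Pricing Problem

An instance is *monotonic* if $\mu_1\ge\dots\ge\mu_K$. This holds whenever each buyer accepts exactly the prices that do not exceed a private threshold. An instance has *low conversion rates* if the seller knows a value $\mu_{\max}\le\frac12$ such that $\mu_i\le\mu_{\max}$ for all $i$.

## 3. Bounding the Regret in Stationary Settings

### 3.1. Using the Monotonicity Property

The radius of UCB1-M comes from the following classical fact.

**Lemma 1** (Hoeffding's lemma [10])**.** *If $Y$ takes values in $[0,1]$ and has mean $\mu$, then $\mathbb E[e^{\lambda(\mu-Y)}]\le e^{\lambda^2/8}$ for every real $\lambda$.*

Put $\ell_{i,t}:=4\log t+\log i$ and $L:=4\log N+\log K$, so that $\ell_{i,t}\le L$ for all arms and rounds.

---

**ALGORITHM 1: UCB1-M** (from [1])

**Initialization.** For $t\le K$, play $i_t=t$.

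**Loop.** For $t>K$, compute for every arm $i$

$$u_{i,t}:=\min_{1\le j\le i}\left\{\frac{S_{ji}(t-1)}{T_{ji}(t-1)}+\sqrt{\frac{\ell_{i,t}}{2T_{ji}(t-1)}}\right\}, \tag{2}$$

and play any arm $i_t$ maximizing $a_iu_{i,t}$.

---

**Theorem 1.** *On every monotonic instance and for every $N\ge1$, UCB1-M satisfies*

$$\overline R_N\le\sum_{i:\Delta_i>0}\left(\frac{2a_i^2\log N}{\Delta_i}+\frac{a_i^2\log K}{2\Delta_i}+3r\right) \tag{3}$$

*and*

$$\overline R_N\le\sum_{i:\Delta_i>0}\frac{8a_i^2\log N}{\Delta_i}+\sum_{i:\Delta_i>0}\frac{2a_i^2\log K}{\Delta_i}+\left(1+\frac{\pi^2}{3}\right)\sum_{i=1}^K\Delta_i. \tag{4}$$

Inequality (4) is [1, Theorem 1]. Summing only over positive gaps keeps it finite when several arms are optimal. The proof produces (3) first, and (4) follows in one line. The leading term of (3) cannot be improved in general.

**Theorem 2.** *For $K=2$, $(a_1,a_2)=(1,2)$ and $(\mu_1,\mu_2)=(1,0)$, UCB1-M satisfies $\overline R_N/\log N\to 2a_2^2/\Delta_2=8$ as $N\to\infty$.*

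### 3.2. Using the Low Conversion Rates Property

Two variants of Algorithm 1 are proposed in [1] for low conversion rates. The policy UCB-LM replaces the square root in (2) with $\sqrt{2\mu_{\max}\ell_{i,t}/T_{ji}(t-1)}$. The policy UCB-L does the same, but keeps only the term $j=i$ and uses $\ell_{i,t}:=4\log t$. For UCB-L we accordingly set $L:=4\log N$.

**Theorem 3.** *Consider an instance with low conversion rates. For every $N\ge1$, UCB-L satisfies*

$$\overline R_N\le\sum_{i:\Delta_i>0}\left(\frac{2\mu_{\max}a_i^2L}{\Delta_i}+3r\right)\quad\text{and}\quad\overline R_N\le\sum_{i:\Delta_i>0}\left(\frac{8\mu_{\max}a_i^2L}{\Delta_i}+4\Delta_i\right). \tag{5}$$

*If the instance is also monotonic, so does UCB-LM.*

The second inequality implies [1, Theorems 4 and 5]. Those results have the same logarithmic terms, with the larger number $1+\pi^2/6+\zeta(10/7)$ in place of the coefficient $4$ of $\Delta_i$.

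## 4. Conclusions and Future Works

The regret bound of UCB1-M follows from two facts. The best arm is rarely underestimated, and the revenue lost on a pull has the gap as its conditional mean. It is never necessary to show that a suboptimal arm is estimated accurately. Table 1 lists what this saves.

| | Proof in [1] | Scheme of [3] | This paper |
|---|---|---|---|
| Lower-tail bound for the best arm | yes | yes | yes |
| Upper-tail bound for the other arms | yes | yes | **no** |
| Threshold on the number of pulls | yes | yes | **no** |
| Decomposition into three events | yes | yes | **no** |
| Joint union bound over two sample sizes | yes | no | **no** |

Table 1: Steps used by the original proof, by its textbook streamlining, and by the present proof.

It would be interesting to extend the argument to the remaining algorithms of [1]. With empirical variances, the radius itself depends on the outcomes. With sliding windows, the lost revenue would have to be controlled window by window.

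## Appendix A. Proofs of the Theorems

### Appendix A.1. Proof of Theorem 1

**Theorem 1.** *On every monotonic instance and for every $N\ge1$, UCB1-M satisfies (3) and (4).*

*Proof.* If $N\le K$, then $\overline R_N\le\sum_i\Delta_i$ and both bounds hold. Let $N>K$. Call a round $t\le N$ *bad* if $t>K$ and $u_{i^*,t}<\mu_{i^*}$, and let $B$ be the number of bad rounds.

**Bound over the bad rounds.** Fix $t>K$ and write $\ell:=\ell_{i^*,t}$. If $t$ is bad, then for some $j\in\{1,\dots,i^*\}$ and $n\in\{1,\dots,t-1\}$,

$$T_{ji^*}(t-1)=n\quad\text{and}\quad n\mu_{i^*}-S_{ji^*}(t-1)>\sqrt{n\ell/2}. \tag{A.1}$$

For fixed $j$ and $n$, put $\lambda:=\sqrt{8\ell/n}$ and

$$M:=\prod_{s=1}^{t-1}\exp\Big(\mathbb 1\{j\le i_s\le i^*\}\big[\lambda(\mu_{i^*}-Y_s)-\lambda^2/8\big]\Big).$$

Monotonicity gives $\mu_{i^*}\le\mu_{i_s}$ whenever $i_s\le i^*$. So, by (1) and Lemma 1, the $s$-th factor has conditional mean at most $1$ given $\mathcal F_{s-1}$, and hence $\mathbb E[M]\le1$.

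On the event (A.1) we have $\log M>\lambda\sqrt{n\ell/2}-n\lambda^2/8=\ell$. By Markov's inequality, this event has probability at most $e^{-\ell}=t^{-4}/i^*$. Summing over $j$, $n$ and $t$ gives

$$\mathbb E[B]\le\sum_{t\ge2}t^{-3}\le\tfrac12. \tag{A.2}$$

**Bound over the lost revenue.** Fix an arm $i$ with $\Delta_i>0$, and let

$$D(t):=rT_i(t)-a_iS_i(t)=\sum_{s=1}^t\mathbb 1\{i_s=i\}(r-a_iY_s).$$

Let $\tau\le N$ be the last round that is not bad and in which arm $i$ is pulled. It exists, since round $i$ qualifies. If $\tau>K$, the selection rule and the choice $j=i$ in (2) give

$$r\le a_{i^*}u_{i^*,\tau}\le a_iu_{i,\tau}\le a_i\frac{S_i(\tau-1)}{T_i(\tau-1)}+a_i\sqrt{\frac{L}{2T_i(\tau-1)}}.$$

Multiplying by $T_i(\tau-1)$, which is at most $T_i(N)$, we get $D(\tau-1)\le a_i\sqrt{LT_i(N)/2}$. This also holds if $\tau\le K$, because then $D(\tau-1)=0$.

In rounds $\tau,\dots,N$, arm $i$ is pulled at most $1+B$ times, and each pull adds at most $r$ to $D$. Using $\sqrt{xy}\le(x+y)/2$, we obtain on every sample path

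$$D(N)\le a_i\sqrt{\frac{LT_i(N)}2}+r(1+B)\le\frac{\Delta_iT_i(N)}2+\frac{a_i^2L}{4\Delta_i}+r(1+B). \tag{A.3}$$

**Regret.** Applying (1) to each term of $D(N)$ gives $\mathbb E[D(N)]=\Delta_i\mathbb E[T_i(N)]$. Taking expectations in (A.3), using (A.2) and rearranging, we find

$$\Delta_i\mathbb E[T_i(N)]\le\frac{a_i^2L}{2\Delta_i}+3r.$$

Summing over $i$ proves (3). Finally, $r\le\Delta_i+a_i$ and $L\ge4\log2>\frac32$, so

$$3r\le3\Delta_i+3a_i\le4\Delta_i+\frac{9a_i^2}{4\Delta_i}\le4\Delta_i+\frac{3a_i^2L}{2\Delta_i}.$$

Thus $\Delta_i\mathbb E[T_i(N)]\le2a_i^2L/\Delta_i+4\Delta_i$. Since $4<1+\pi^2/3$, summing over $i$ proves (4). ∎

### Appendix A.2. Proof of Theorem 2

**Theorem 2.** *For $K=2$, $(a_1,a_2)=(1,2)$ and $(\mu_1,\mu_2)=(1,0)$, UCB1-M satisfies $\overline R_N/\log N\to8$.*

*Proof.* Here $r=\Delta_2=1$, $S_1=T_1$ and $S_2=0$. Since $u_{1,t}=1+\sqrt{2\log t/T_1(t-1)}\ge1$ for $t>2$, no round is bad. For arm 2 we have $D(N)=T_2(N)$, so (A.3) gives

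$$T_2(N)\le2L+2=8\log N+O(1).$$

Let $t\le N$ be the last round in which arm 1 is pulled. Both $t$ and $T_1(t-1)$ are $N-O(\log N)$. Hence $u_{1,t}=1+o(1)$, and the selection rule gives $u_{2,t}\le\frac12+o(1)$.

The term $j=1$ in the minimum defining $u_{2,t}$ is at least $T_1(t-1)/(t-1)=1-o(1)$. For large $N$, the minimum is therefore attained at $j=2$, and

$$\sqrt{\frac{2\log t}{T_2(t-1)}}\le u_{2,t}\le\frac12+o(1).$$

It follows that $T_2(N)\ge(8-o(1))\log N$. These estimates hold uniformly over all ways of breaking ties, and $\overline R_N=\mathbb E[T_2(N)]$. ∎

### Appendix A.3. Proof of Theorem 3

**Theorem 3.** *On every instance with low conversion rates and for every $N\ge1$, UCB-L satisfies (5). If the instance is also monotonic, so does UCB-LM.*

*Proof.* Write $v:=\mu_{\max}$. The cases $v=0$ and $N\le K$ are immediate, so let $v>0$ and $N>K$. Define bad rounds, $B$, $D$ and $\tau$ as in Appendix A.1.

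For a Bernoulli variable $Y$ with mean $\mu\le v$ and for $\lambda\ge0$,

$$\log\mathbb E[e^{\lambda(\mu-Y)}]=\lambda\mu+\log\big(1+\mu(e^{-\lambda}-1)\big)\le\mu(\lambda+e^{-\lambda}-1)\le\frac{v\lambda^2}{2}. \tag{A.4}$$

This inequality takes the place of Lemma 1.

**Bound over the bad rounds.** A bad round now implies (A.1) with $\sqrt{2vn\ell}$ in place of $\sqrt{n\ell/2}$. In the definition of $M$, take $\lambda:=\sqrt{2\ell/(vn)}$ and replace $\lambda^2/8$ with $v\lambda^2/2$. Then $\mathbb E[M]\le1$ by (A.4), while on the event in question

$$\log M>\lambda\sqrt{2vn\ell}-\frac{nv\lambda^2}{2}=\ell.$$

So each such event has probability at most $e^{-\ell}$. For UCB-LM there are $i^*$ values of $j$, and $e^{-\ell}=t^{-4}/i^*$. For UCB-L only $j=i^*$ occurs, so monotonicity is not used, and $e^{-\ell}=t^{-4}$. In both cases (A.2) holds.

**Bound over the lost revenue.** With the new radius, the selection rule at round $\tau$ gives $D(\tau-1)\le a_i\sqrt{2vLT_i(N)}$. Inequality (A.3) therefore becomes

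$$D(N)\le\frac{\Delta_iT_i(N)}2+\frac{va_i^2L}{\Delta_i}+r(1+B).$$

**Regret.** Taking expectations gives $\Delta_i\mathbb E[T_i(N)]\le2va_i^2L/\Delta_i+3r$, and summing over $i$ proves the first bound in (5). The second follows because $\mu_i^2\le v$ and $L>\frac32$ imply

$$3r=3\Delta_i+3a_i\mu_i\le4\Delta_i+\frac{9a_i^2\mu_i^2}{4\Delta_i}\le4\Delta_i+\frac{6va_i^2L}{\Delta_i}.\qquad∎$$
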